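# Perceptrons of intermediate width with missing values: truncated predictors and exact risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inputs of a linear model are partly missing, two families of predictors lead from constant imputation to the Bayes predictor. One truncates the Bayes predictor at a given order in the mask. The other is a one-hidden-layer perceptron of growing width. We ask how they are related and show that, in high dimension, the second follows the first. For Gaussian inputs with a delocalized covariance and values missing completely at random, the best perceptron with $d^\alpha$ hidden units and polynomially bounded weights converges to the best truncated predictor of order $2\lfloor\alpha\rfloor$, for every non-integer $\alpha>0$. We compute their common risk: it is the value of a ridge problem whose penalty obeys a scalar recursion. The risk is thus an explicit staircase in $\alpha$. In fixed dimension, we also show that consistency requires at least $2^{d-1}$ units for almost every Gaussian model.

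## 1 Introduction

Missing inputs turn a linear regression into a nonlinear problem. Le Morvan et al. (2020a) showed that, for Gaussian data, the Bayes predictor is linear in the observed values, with coefficients that are polynomials in the mask. They analyzed the lowest-order truncation of this *factorized* expression, which amounts to constant imputation. They also proved, for bounded inputs, that a multilayer perceptron (MLP) with one layer of $2^d$ hidden units can represent the whole expression, and proposed the width as a way to move between the two extremes. In their simulations with values missing completely at random (MCAR), a width proportional to $d$ predicted well. What such an intermediate network computes was not determined.

Later work treats the two families separately. Ayme et al. (2023) identified zero imputation with a ridge penalty, which gives the risk at order zero. Bertsimas et al. (2024) studied truncations of every order, with bias bounds that grow with $d$ at fixed order. Le Morvan et al. (2020b) bounded the error of a Neumann series in terms of the smallest eigenvalue of the covariance, and related a layer of $d$ ReLU units to one layer of their NeuMiss network. Beyond order zero, these results bound the risk from above only.

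Outside the missing-values literature, exact staircases are known for random features and tangent kernels, where the first layer is frozen or linearized (Ghorbani et al., 2021). When all weights are free, lower bounds have been derived from the rank of matrices attached to the network (Bruna, 2026; Zhu and Ren, 2027). These arguments use continuous inputs, for which each unit contributes rank one. This property fails for a binary mask.

After stating the model, we compute the risk of the best truncated predictor at every order. Our main result then identifies the best MLP of polynomial width with one of these predictors: each factor $d$ in the width buys exactly two orders, and the widths in between buy nothing. The covariance may be singular. The proof rests on a low-rank property of functions of a linear form of the mask. We finally evaluate the formulas on the MCAR simulation model of Le Morvan et al. (2020a).

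## 2 Problem setting

**Notation (norms).** For a vector or tensor, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the largest modulus of an entry. For a random $U$, $\|U\|^2=\mathbb E|U|^2$. Limits are taken as $d\to\infty$. Constants $C$ may depend on all fixed quantities, but not on $d$.

Let
$$Y=\langle\beta,X\rangle+\varepsilon,\qquad X\sim\mathcal N(0,\Sigma),\qquad \varepsilon\sim\mathcal N(0,\sigma^2).$$
The mask $M\in\{0,1\}^d$ marks the missing entries, and $S=\mathbf 1-M$. The $S_i$ are i.i.d. Bernoulli with fixed parameter $p\in(0,1)$, and $q=1-p$. The variables $X,S,\varepsilon$ are independent and $\sigma$ is fixed. A predictor $f$ is a function of $M$ and of the zero-imputed vector $Z=S\odot X$. Its risk is $R(f)=\|Y-f\|^2$.

**Notation (centered mask, resolvent).** We write
$$\chi_i=\frac{S_i-p}{\sqrt{pq}},\quad D=\operatorname{diag}(\chi),\quad \kappa=\sqrt{q/p},\quad Q(\lambda)=(\Sigma+\lambda I)^{-1},\quad G(\lambda)=\tfrac1d\operatorname{tr}Q(\lambda).$$

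**Assumption 2.1 (Delocalization).** We have $\operatorname{tr}\Sigma=d$, and $\|\Sigma\|_{\rm op}$ and $|\beta|$ are bounded. Uniformly for $\lambda$ in compact subsets of $(0,\infty)$,
$$|\Sigma-I|_\infty+|Q(\lambda)-G(\lambda)I|_\infty+|Q(\lambda)\Sigma\beta|_\infty\le d^{-1/2+o(1)}.$$

Thus correlations and signal are spread over all the features, although their joint effect can be strong enough to make $\Sigma$ singular. The condition is of the semirandom type used by Dudeja et al. (2023). It holds almost surely for any bounded spectrum of mean one with uniformly random eigenvectors, when $\beta$ is deterministic and $|\beta|_\infty=O(d^{-1/2})$ (Appendix E).

## 3 Truncated Bayes predictor

**Definition 3.1 (Truncation of order $k$).** The class $\mathcal F_k$ consists of the predictors $c_0(M)+\sum_{i=1}^d c_i(M)Z_i$, where $c_1,\dots,c_d$ are polynomials of degree at most $k$ and $c_0$ has degree at most $k+1$.

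The class $\mathcal F_0$ is the linear approximation of Le Morvan et al. (2020a), and $\mathcal F_{d}$ contains the Bayes predictor. Define
$$\lambda_0=\frac qp,\qquad \lambda_{k+1}=\frac qp\Big(\frac1{G(\lambda_k)}-\lambda_k\Big),\tag{1}$$
$$\rho_k=\sigma^2+\min_\theta\big\{(\beta-\theta)^\top\Sigma(\beta-\theta)+\lambda_k|\theta|^2\big\}=\sigma^2+\lambda_k\beta^\top Q(\lambda_k)\Sigma\beta .$$
For a given $k$, let $f_k=p^{-1}\langle Z,\theta_0+\dots+\theta_k\rangle\in\mathcal F_k$, where
$$\theta_0=Q(\lambda_k)\Sigma\beta,\qquad \theta_j=A_jD\theta_{j-1},\qquad A_j=\kappa\Big(\frac{Q(\lambda_{k-j})}{G(\lambda_{k-j})}-I\Big).$$

**Theorem 3.1 (Risk of truncations).** *Under Assumption 2.1, for every fixed $k$,*
$$\min_{f\in\mathcal F_k}R(f)=R(f_k)+o(1)=\rho_k+o(1),$$
*and the minimizer is within $o(1)$ of $f_k$ in $L^2$.*

The proof is in Appendix B. The case $k=0$ is the ridge interpretation of Ayme et al. (2023). The theorem shows that every higher order is again a ridge problem, with one more step of (1). The centered resolvents $A_j$ and the form of (1) are those of orthogonal and vector approximate message passing (Ma and Ping, 2017; Rangan et al., 2019). Montanari and Wein (2022) matched message passing with low-degree polynomials in another model, in the limit of large degree. Here the match holds order by order, as the next section requires.

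## 4 Multilayer perceptron

Let $\mathcal N(N,W)$ be the class of networks
$$g=b_0+\sum_{n=1}^N a_n\,\mathrm{ReLU}\big(\langle w_n,Z\rangle+\langle v_n,M\rangle+b_n\big)$$
whose scalar parameters are at most $W$ in absolute value. All parameters may depend on $\Sigma$ and $\beta$.

### 4.1 Polynomial width

**Theorem 4.1 (MLP).** *Under Assumption 2.1, fix an integer $t\ge0$ and constants $\gamma\in(0,1)$, $L\ge1$, $C_0>0$.*

*(i) If $N\le d^{\,t+1-\gamma}$ then, uniformly over $g\in\mathcal N(N,d^L)$ with $\|g\|\le C_0$,*
$$R(g)=\rho_{2t}+\|g-f_{2t}\|^2+o(1).$$

*(ii) If $N\ge3d^{\,t}$, some $g\in\mathcal N(N,C\sqrt d)$ satisfies $\|g-f_{2t}\|^2\le Cd^{\,t}/N+o(1)$.*

*In particular, for every non-integer $\alpha>0$ and $N=\lfloor d^\alpha\rfloor$,*
$$\min_{g\in\mathcal N(N,d^L)}R(g)=\rho_{2\lfloor\alpha\rfloor}+o(1),$$
*and every sequence of asymptotically optimal networks satisfies $\|g-f_{2\lfloor\alpha\rfloor}\|\to0$.*

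The best network is therefore asymptotically linear in the observed values, although nothing in the architecture imposes it. With about $d^{t+1}$ parameters it matches the linear model $\mathcal F_{2t}$, which has about $d^{2t+1}$. Raising the weights to any larger power of $d$ does not help.

We outline the proof, which is in Appendix C. The term of order $j$ in $f_k$ is a sum over paths $(i_0,\dots,i_j)$ of features. Once every second index is fixed, the sum factorizes into a product of linear forms. About $d^{\lceil j/2\rceil}$ units therefore suffice, and this is why orders come in pairs.

Conversely, the residual of $f_{2t}$ is carried by paths with at least $2t+2$ vertices. Arranged as matrices, their coefficients have operator norm at most $d^{-(t+1)/2+o(1)}$. Given $X$, each hidden unit contributes rank $d^{o(1)}$ to the corresponding matrix of the network, up to an error smaller than any power of $d$. Hence $d^{t+1-\gamma}$ units cannot correlate with the residual, even through large cancellations.

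### 4.2 Consistency

The next result concerns the end of the staircase. It has no restriction on the weights and does not use Assumption 2.1.

**Proposition 4.1 (Width needed for consistency).** *Fix $d$. For Lebesgue-almost every $(\Sigma,\beta)$ with $\Sigma$ positive definite, and every $N<2^{d-1}$, the infimum of $R$ over $\mathcal N(N,\infty)$ is strictly larger than the Bayes risk.*

The proof is in Appendix D. The count $2^d$ of Le Morvan et al. (2020a) was designed for a different Gaussian law on each pattern. Half of it is already necessary under MCAR, where the model has only $O(d^2)$ parameters.

## 5 Application to the MCAR simulation model

In the *mixture 1* experiment of Le Morvan et al. (2020a), the covariance is $VV^\top+\Delta$. Here $V$ is a $d\times\lfloor d/2\rfloor$ standard Gaussian matrix and $\Delta$ is diagonal with bounded nonnegative entries. Moreover $p=1/2$, $\sigma=0$, and all regression coefficients are equal. We center the data and rescale so that $\operatorname{tr}\Sigma=d$ and $\beta=\mathbf 1/\sqrt d$.

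**Proposition 5.1 (Limiting risks).** *Almost surely, Assumption 2.1 holds, $\operatorname{Var}Y\to1$, and*
$$\rho_k\to r_k=\frac{x_kx_{k+1}}{x_k+x_{k+1}},$$
*where $x_0=1$ and $x_{k+1}$ is the positive root of $x^2+(1+x_k)x=x_k$. As $k\to\infty$, $r_k\sim1/(4k)$.*

The Bayes predictor thus has limiting score $R^2=1$. Theorem 4.1 gives the following limits for the best MLP.

| Hidden units | Order reached | Limiting $R^2$ |
|---|---|---|
| $1\ll N\le d^{1-\gamma}$ | 0 (constant imputation) | $1/\sqrt2\approx0.707$ |
| $d\ll N\le d^{2-\gamma}$ | 2 | $0.897$ |
| $d^2\ll N\le d^{3-\gamma}$ | 4 | $0.940$ |
| $d^3\ll N\le d^{4-\gamma}$ | 6 | $0.959$ |

A large multiple of $d$ units removes about 65% of the risk of constant imputation, and further widening is useless until the width is nearly quadratic. This is consistent with the scaling $N\propto d$ observed in small dimension, and shows that the level it reaches is a plateau below the Bayes score. At width $d^\alpha$, the unexplained fraction of variance is asymptotic to $1/(8\alpha)$ for large $\alpha$.

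## 6 Discussion and conclusion

For delocalized Gaussian data under MCAR, choosing the width of a one-hidden-layer network amounts to choosing an order of interaction with the mask. The resulting risk can be read from the spectral data of $(\Sigma,\beta)$ through (1).

These results concern the best predictor in each class, and do not say whether gradient descent finds it. They leave open the shape of the transitions at integer $\alpha$, and other missing-values mechanisms. Theorem 4.1(i) also needs polynomially bounded weights. Without such a bound, lower bounds for sums of ReLUs on binary inputs are a known difficulty in circuit complexity (Williams, 2018).

## References

- Ayme, Boyer, Dieuleveut, Scornet (2023). Naive imputation implicitly regularizes high-dimensional linear models. arXiv:2301.13585.
- Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
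- Bertsimas, Delarue, Pauphilet (2024). Adaptive optimization for prediction with missing data. arXiv:2402.01543.
- Bruna (2026). The multiscale single-index model: a stylized model for hierarchical feature learning. arXiv:2607.03347.
- Chang (2002). A polynomial bound in Freiman's theorem. *Duke Math. J.*
- Dudeja, Lu, Sen (2023). Universality of approximate message passing with semirandom matrices. *Ann. Probab.*
- Ghorbani, Mei, Misiakiewicz, Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
- Le Morvan, Prost, Josse, Scornet, Varoquaux (2020a). Linear predictor on linearly-generated data with missing values: non consistency and solutions. *AISTATS*.
- Le Morvan, Josse, Moreau, Scornet, Varoquaux (2020b). NeuMiss networks: differentiable programming for supervised learning with missing values. *NeurIPS*.
- Ma, Ping (2017). Orthogonal AMP. *IEEE Access*.
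- Montanari, Wein (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.
- Rangan, Schniter, Fletcher (2019). Vector approximate message passing. *IEEE Trans. Inf. Theory*.
- Williams (2018). Limits on representing Boolean functions by linear combinations of simple functions. arXiv:1802.09121.
- Zhu, Ren (2027). Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.

# Supplementary materials

## A General remarks

Write $\Pi=\operatorname{diag}(S)$ and $A=\Sigma-I$. We have $\Pi=p(I+\kappa D)$ and $\Pi D=\kappa\Pi$.

The penalties $\lambda_0,\dots,\lambda_k$ stay in a compact subset of $(0,\infty)$. Indeed, $1/G(\lambda)-\lambda=\operatorname{tr}(\Sigma Q)/\operatorname{tr}Q$ is at most $1$ by Jensen's inequality, and at least $\lambda/(\lambda+\|\Sigma\|_{\rm op})$. Hence there is $\eta=d^{-1/2+o(1)}$ bounding the entries of $A$, of the $A_j$ and of $\theta_0$.

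### A.1 Path tensors

A *path of length $j$* is a tensor
$$P(i_0,\dots,i_j)=B_1(i_0,i_1)\cdots B_j(i_{j-1},i_j)\,y(i_j),$$
with $\|B_r\|_{\rm op},|y|\le C$ and $|B_r|_\infty,|y|_\infty\le\eta$. For a vector $x$, let $xP$ be the tensor $x(i_0)P(i_0,\dots,i_j)$.

The *flattening* of a tensor is the matrix with rows $(i_0,i_2,\dots)$ and columns $(i_1,i_3,\dots)$. The rank, the operator norm and the nuclear norm $\|\cdot\|_*$ of a tensor refer to this matrix. A tuple $\mathbf i$ is *simple* if its entries are distinct, and we write $\chi_{\mathbf i}=\chi_{i_0}\cdots\chi_{i_j}$.

**Lemma A.1.** *Let $P$ be a path of length $j$.*

*(a) $|P|\le C$.*

*(b) $\|xP\|_{\rm op}\le C|x|_\infty\eta^{\lceil j/2\rceil}$.*

*(c) Let $\Phi_P(i_0)=\sum P(\mathbf i)\chi_{i_1}\cdots\chi_{i_j}$, summed over the simple tuples starting at $i_0$. Then $\|B_1D\cdots B_jDy-\Phi_P\|\le d^{-1/2+o(1)}$.*

*Proof.* (a) Sum the squares over $i_0$, then over $i_1$, and so on.

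(b) The transposed flattening acts on an array indexed by $(i_0,i_2,\dots)$ as follows. Multiply by $x(i_0)$. Sum over $i_0$ against $B_1(i_0,i_1)$, multiply by $B_2(i_1,i_2)$, sum over $i_2$ against $B_3(i_2,i_3)$, and continue. The last step multiplies by $y(i_j)$ if $j$ is odd, and sums against it if $j$ is even. Each summation has norm at most $C$. After the first step there are $\lceil j/2\rceil$ multiplications, each of norm at most $\eta$.

(c) Let $P'$ be the path without $B_1$. Coordinate $i_0$ of $B_1D\Phi_{P'}-\Phi_P$ is a sum over the simple $(i_1,\dots,i_j)$ that contain $i_0$. It involves at most $d^{j-1}$ orthonormal monomials, with coefficients at most $j!\,\eta^{j+1}$. The squared norm of this vector is thus at most $Cd^j\eta^{2j+2}=d^{-1+o(1)}$. Since $\|B_1D\|_{\rm op}\le C$, induction on $j$ concludes. ∎

Assign each index of $\{1,\dots,d\}$ independently and uniformly to one of the classes $J_0,\dots,J_j$, and let $F_J=F\,\mathbb 1_{J_0\times\dots\times J_j}$. If $F$ vanishes outside simple tuples, then $F=(j+1)^{j+1}\mathbb E_JF_J$. By (b),
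$$|\langle xP,F\rangle|\le C|x|_\infty\,\eta^{\lceil j/2\rceil}\max_J\|F_J\|_* .\tag{2}$$

### A.2 Gaussian integration by parts

Let $g(z,m)$ be smooth in $z$, with partial derivatives $\partial_lg$ in $z$ of polynomial growth. Stein's identity, which holds for singular $\Sigma$ too, gives
$$\mathbb E[Xg\mid S]=\Sigma\Pi\,\mathbb E[\nabla g\mid S].\tag{3}$$
For simple $\mathbf i=(i_0,\dots,i_j)$, define
$$T_j(\mathbf i)=\mathbb E[S_{i_0}\chi_{i_1}\cdots\chi_{i_j}\,\partial_{i_0}g],\qquad F_j^X(\mathbf i)=\mathbb E[\chi_{\mathbf i}\,g\mid X],\qquad \Gamma_j(\mathbf i)=\mathbb E[X_{i_0}F_j^X(\mathbf i)],$$
and set these tensors to zero elsewhere. The Cauchy–Schwarz and Bessel inequalities give $|\Gamma_j|\le C\|g\|$ and $|T_j|\le C\|\nabla g\|$.

Let $(\mathcal CT)(\mathbf i)=\sum_lA(l,i_0)T(l,\mathbf i)$, so that $|\mathcal CT|\le C|T|$. By (3),
$$\Gamma_j(\mathbf i)=\sum_l\Sigma_{i_0l}\,\mathbb E[S_l\chi_{\mathbf i}\partial_lg].$$
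Separate the terms $l\in\mathbf i$ and use $S_l\chi_l=\kappa S_l$. This yields
$$\kappa T_j=\Gamma_j-\mathcal CT_{j+1}-E_j,\qquad |E_j|\le C\eta|T_j|.\tag{4}$$
Here $E_j(\mathbf i)=\kappa\sum_{r=0}^jA(i_0,i_r)T_j(\mathbf i^{(r)})$, and $\mathbf i^{(r)}$ is $\mathbf i$ with $i_0$ and $i_r$ exchanged.

## B Proof of Theorem 3.1

**Lemma B.1 (Residual).** *Let $P$ be the path of length $k+1$ with matrices $A,A_k,\dots,A_1$ and vector $\theta_0$. For $g$ as in Section A.2,*
$$\big|\mathbb E[(Y-f_k)g]+\kappa\langle P,T_{k+1}\rangle\big|\le d^{-1/2+o(1)}\sum_{j\le k+1}|T_j|.$$

*Proof.* We have $f_k=\langle\delta,X\rangle$ with
$$\delta=(I+\kappa D)\sum_{j=0}^k\theta_j=\theta_0+\sum_{j=1}^k(A_j+\kappa I)D\theta_{j-1}+\kappa D\theta_k.$$
From $\Sigma Q(\lambda)=I-\lambda Q(\lambda)$ and (1),
$$\Sigma(\beta-\theta_0)=\lambda_k\theta_0,\qquad \Sigma(A_j+\kappa I)=\kappa^{-1}\lambda_{k-j+1}I-\lambda_{k-j}A_j .$$
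Since $\kappa=\kappa^{-1}\lambda_0$, it follows that
$$\Sigma(\beta-\delta)=(I-\kappa^{-1}D)\sum_{j=0}^k\lambda_{k-j}\theta_j-\kappa AD\theta_k .$$
Now $\Pi(I-\kappa^{-1}D)=0$, so (3) gives
$$\mathbb E[(Y-f_k)g]=\mathbb E\langle\Pi\Sigma(\beta-\delta),\nabla g\rangle=-\kappa\,\mathbb E\langle\Pi AD\theta_k,\nabla g\rangle .$$

By Lemma A.1(c), $AD\theta_k=\Phi_P+U$, where $U$ has degree at most $k+1$ in $\chi$ and $\|U\|\le d^{-1/2+o(1)}$. By definition, $\mathbb E\langle\Pi\Phi_P,\nabla g\rangle=\langle P,T_{k+1}\rangle$. The vector $\Pi U$ lies in the span of the orthonormal family $p^{-1/2}S_i\prod_{l\in I}\chi_l\,e_i$, with $i\notin I$ and $|I|\le k+1$. The inner products of $\nabla g$ with this family are entries of the $p^{-1/2}T_j$. The Cauchy–Schwarz inequality concludes. ∎

Let $g\in\mathcal F_k$. Then $T_{k+1}=0$, and descending induction in (4) gives $|T_j|\le C\|g\|$ for $j\le k$. By Lemma B.1,
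$$|\mathbb E[(Y-f_k)g]|\le o(1)\,\|g\|\qquad\text{uniformly over }g\in\mathcal F_k.\tag{5}$$
The projection of $Y-f_k$ on the vector space $\mathcal F_k$ therefore has norm $o(1)$. So the minimizer is within $o(1)$ of $f_k$, and its risk is $R(f_k)-o(1)$.

It remains to compute $R(f_k)$. For a path of positive length, $\mathbb E[\Pi\Phi_P]=0$. Lemma A.1(c) thus gives $|\mathbb E\delta-\theta_0|=o(1)$. Using (5) with $g=f_k$, whose norm is bounded,
$$R(f_k)=\mathbb E[(Y-f_k)Y]+o(1)=\sigma^2+\beta^\top\Sigma(\beta-\theta_0)+o(1)=\rho_k+o(1).\qquad∎$$

## C Proof of Theorem 4.1

### C.1 Functions of one linear form of the mask

The next lemma replaces the rank-one property available for continuous inputs. Its use of a maximal dissociated set is borrowed from Chang (2002). We write $\iota=\sqrt{-1}$.

**Lemma C.1.** *Fix $K,\nu>0$, and let $d$ be large enough in terms of $K,\nu,p$. For $J\subset\{1,\dots,d\}$, $a\in\mathbb R^J$ and $h\in\mathbb Z$, define $u_h\in\mathbb C^J$ by*
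$$u_h(i)=\mathbb E\big[\chi_i\,e^{\iota h\langle a,S_J\rangle}\big].$$
*There is a subspace of dimension at most $d^\nu$ that is within distance $d^{-K}$ of every $u_h$ with $|h|\le d^K$.*

*Proof.* Let $\zeta_i=e^{\iota ha_i}$ and $s(h)=\sum_{i\in J}|\zeta_i-1|^2$. By independence,
$$u_h(i)=\sqrt{pq}\,(\zeta_i-1)\prod_{l\ne i}(q+p\zeta_l),\qquad |q+p\zeta_l|^2=1-pq|\zeta_l-1|^2 .$$
Hence $|u_h|^2\le d\,e^{1-pq\,s(h)}$. For a suitable $C$, it therefore suffices to treat the set $\Lambda=\{|h|\le d^K: s(h)\le C\log d\}$.

Choose a maximal subset $\{h_1,\dots,h_r\}$ of $\Lambda$ whose $2^r$ subset sums are distinct. Then $2^r\le2rd^K+1$, so $r\le C\log d$. By maximality, every $h\in\Lambda$ equals $\sum_l\epsilon_lh_l$ for some $\epsilon_l\in\{0,\pm1\}$.

Let $\alpha_l(i)\in[-\pi,\pi]$ be congruent to $h_la_i$ modulo $2\pi$. Then $|\alpha_l|^2\le\frac{\pi^2}4s(h_l)\le C\log d$. With $\tau=d^{-\nu/3}$, the set $H=\{i:\max_l|\alpha_l(i)|>\tau\}$ has at most $Cd^{2\nu/3}\log^2d$ elements.

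For $h\in\Lambda$ and $i\notin H$, put $x_i=\sum_l\epsilon_l\alpha_l(i)$. Then $|x_i|\le r\tau=o(1)$ and
$$u_h(i)=\pi_h\,\varphi(x_i),\qquad \pi_h=\prod_{l\in J}(q+p\zeta_l),\qquad \varphi(x)=\sqrt{pq}\,\frac{e^{\iota x}-1}{q+pe^{\iota x}}.$$
Here $|\pi_h|\le1$ and $\varphi$ is analytic near $0$. Replacing $\varphi$ by its Taylor polynomial of degree $m$ changes the vector by at most $C_m\sqrt d\,(r\tau)^{m+1}$. This is below $d^{-K}$ for a constant $m=m(K,\nu)$.

The resulting vector lies in the span of the $e_i$, $i\in H$, and of the entrywise monomials of degree at most $m$ in $\alpha_1,\dots,\alpha_r$. This span does not depend on $h$, and its dimension is at most $|H|+(r+1)^m\le d^\nu$. ∎

### C.2 Proof of part (i)

Let $k=2t$. We have
$$R(g)=R(f_k)+\|g-f_k\|^2-2\,\mathbb E[(Y-f_k)(g-f_k)].$$
By Theorem 3.1 and (5), it suffices to prove $\mathbb E[(Y-f_k)g]=o(1)$. All bounds below are uniform in $g$.

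**Reduction to trigonometric units.** For $\Theta>0$, let $\phi$ be the $4\Theta$-periodic function that equals ReLU on $[-\Theta,\Theta]$ and is symmetric about $\Theta$. It is 1-Lipschitz and $|\phi(x)-\mathrm{ReLU}(x)|\le x^2/\Theta$. Its Fejér mean of order $h_0$ has coefficients at most $\Theta$ and is uniformly within $C\Theta(\log h_0)/h_0$ of $\phi$.

The width, the output weights and the fourth moments of the preactivations are polynomially bounded. Taking $\Theta$, then $h_0$, to be large powers of $d$, we may therefore change $g$ by at most $1/d$ in $L^2$ and assume
$$g=\sum_{n=1}^N\sum_{|h|\le d^K}c_{nh}\,e^{\iota h(\langle w_n,Z\rangle+\langle v_n,S\rangle)},\qquad \sum_{n,h}|c_{nh}|\,(1+|hw_n|)\le d^K,\tag{6}$$
with new vectors $w_n,v_n$ and a constant $K$. This function is real and smooth, and $\|g\|\le C$.

**The coefficients given $X$ have low rank.** Fix $X$, an order $j$ and a partition $J$. Each exponential in (6) equals $e^{\iota h\langle w_n\odot X+v_n,\,S\rangle}$. By independence of the classes,
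$$(F_j^X)_J=\sum_{n,h}c_{nh}\,u_h^{n,0}\otimes\dots\otimes u_h^{n,j},$$
where $u_h^{n,r}$ is the vector of Lemma C.1 for unit $n$ and class $J_r$. These vectors have norm at most $1$ by Bessel's inequality.

Apply the lemma with $\nu=\gamma/(2j+2)$ and exponent $K+j+2$, and replace each vector by its projection on the corresponding subspace. The new tensor has rank at most $Nd^{\gamma/2}$. The error has Euclidean norm at most $(j+1)d^{-j-2}$, hence nuclear norm at most $1$. Since $|(F_j^X)_J|^2\le\mathbb E[g^2\mid X]$,
$$\|(F_j^X)_J\|_*\le\sqrt{Nd^{\gamma/2}}\,\big(\mathbb E[g^2\mid X]^{1/2}+1\big)+1 .$$

Let $P'$ be a path of fixed length $j\ge2t+1$. Then $\langle P',\Gamma_j\rangle=\mathbb E\langle XP',F_j^X\rangle$ and $\mathbb E|X|_\infty^2\le C\log d$. By (2) and the Cauchy–Schwarz inequality,
$$|\langle P',\Gamma_j\rangle|\le C\eta^{t+1}\sqrt{Nd^{\gamma/2}\log d}\le d^{-\gamma/4+o(1)}.\tag{7}$$

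**Passing from $\Gamma$ to $T$.** Iterating (4) $m$ times gives
$$T_j=\kappa^{-1}\sum_{r<m}(-\kappa^{-1}\mathcal C)^r(\Gamma_{j+r}-E_{j+r})+(-\kappa^{-1}\mathcal C)^mT_{j+m}.\tag{8}$$
We claim that, for every fixed $j$, there is a constant $m=m(j)$ for which the last term has norm $o(1)$.

Fix a simple $\mathbf i=(i_0,\dots,i_j)$, a value of $X$, and one exponential $\psi$ of (6), with $\nabla\psi=\iota hw_n\psi$. Its contribution to $(\mathcal C^mT_{j+m})(\mathbf i)$ is $\iota c_{nh}\langle(hw_n)P'',F\rangle$. Here $P''$ is the path of length $m-1$ with all matrices equal to $A$ and vector $Ae_{i_0}$. The tensor $F$ is
$$F(l_0,\dots,l_{m-1})=\mathbb E[S_{l_0}\chi_{l_1}\cdots\chi_{l_{m-1}}\chi_{\mathbf i}\,\psi\mid X]$$
on simple tuples disjoint from $\mathbf i$, and zero elsewhere.

The function $\chi_{\mathbf i}\psi$ is a product of functions of single coordinates of $S$, so each $F_J$ has rank at most one. Bessel's inequality, applied for each $l_0$, gives $|F_J|\le\sqrt d$. By (2) and (6), each of the $d^{j+1}$ entries of $\mathcal C^mT_{j+m}$ is at most $C_md^{K+1/2}\eta^{(m-1)/2}$. A large constant $m$ proves the claim.

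**The tensors $T_j$ are bounded.** For every fixed $j$, identity (8) and the bound $\eta\le d^{-1/3}$ give
$$|T_j|\le C+Cd^{-1/3}\sum_{r<m(j)}|T_{j+r}|.$$
So if $|T_j|=O(d^s)$ for every fixed $j$, the same holds with $\max(s-1/3,0)$ in place of $s$. It holds for $s=K$, because $|T_j|\le C\|\nabla g\|$. After $\lceil3K\rceil$ rounds, $|T_j|=O(1)$ for every fixed $j$. In particular $|E_j|=o(1)$.

**Conclusion.** Take the inner product of (8), for $j=k+1$, with the path $P$ of Lemma B.1. Since $|P|\le C$, the terms $E_{k+1+r}$ and the last term contribute $o(1)$. Moreover
$$\langle P,\mathcal C^r\Gamma_{k+1+r}\rangle=\langle P_r,\Gamma_{k+1+r}\rangle,$$
where $P_r$ is $P$ preceded by $r$ copies of $A$. This is a path of length at least $2t+1$, so these terms are $o(1)$ by (7). Hence $\langle P,T_{k+1}\rangle=o(1)$, and Lemma B.1 gives $\mathbb E[(Y-f_k)g]=o(1)$. ∎

### C.3 Proof of part (ii)

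Two units compute the linear term $p^{-1}\langle Z,\theta_0\rangle$ exactly, which settles $t=0$. Let $t\ge1$ and $1\le j\le2t$. For a path $P$ of length $j$,
$$\langle Z,\theta_j\rangle=\sum_{\mathbf i}P(\mathbf i)\,Z_{i_0}\chi_{i_1}\cdots\chi_{i_j},$$
where the sum runs over all tuples.

Fix $I=(i_1,i_3,\dots)$, for which there are at most $d^t$ choices. The corresponding slice of $P$ is a tensor product of vectors; call its norm $c_I$. Its contribution is $c_I$ times a product of $j+1$ forms $\langle u,Z\rangle$ or $\langle u,\chi\rangle$ with $|u|=1$. By Lemma A.1(a), $\sum_Ic_I\le d^{t/2}|P|\le Cd^{t/2}$.

We use the polarization identity $m!\prod_{r\le m}x_r=\mathbb E[\prod_r\epsilon_r\,(\sum_r\epsilon_rx_r)^m]$, with independent uniform signs $\epsilon_r$. It writes the nonlinear part of $f_{2t}$ as
$$\sum_\omega c_\omega\ell_\omega^{\,m_\omega},\qquad 2\le m_\omega\le2t+1,\qquad \bar c:=\sum_\omega|c_\omega|\le Cd^{t/2}.$$
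Here $\ell_\omega=\langle u,Z\rangle+\langle v,\chi\rangle$ with $|u|,|v|\le C$, so each moment of $\ell_\omega$ is bounded. For $m\ge2$,
$$x^m=m(m-1)\sum_{\epsilon=\pm1}\epsilon^m\int_0^\infty\mathrm{ReLU}(\epsilon x-b)\,b^{m-2}\,db .$$
Restricting the integral to $b\le b_*=d^{1/(4t+2)}$ causes an error of at most $|x|^m\mathbb 1_{|x|>b_*}$. For $x=\ell_\omega$, the $L^2$ norm of this error is smaller than any power of $d$.

We finish with Maurey's sampling argument (Barron, 1993). Draw $\omega$ with probability $|c_\omega|/\bar c$, a uniform sign $\epsilon$, and $b>0$ with density $(1+b)^{-2}$. With $m=m_\omega$, consider the random unit
$$U=2\bar c\,\operatorname{sign}(c_\omega)\,m(m-1)\,\epsilon^m\,b^{m-2}(1+b)^2\,\mathbb 1_{b\le b_*}\,\mathrm{ReLU}(\epsilon\ell_\omega-b).$$
Its mean is the restricted sum, and
$$\mathbb E\|U\|^2\le C\bar c^{\,2}\max_\omega\mathbb E(1+|\ell_\omega|)^{4t+3}\le Cd^t.$$
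Some average of $N-2\ge N/3$ independent copies is therefore within squared distance $Cd^t/N$ of the mean. Its weights are $O(1)$ and its biases are $O(\sqrt d)$. This proves (ii).

For the last statement of the theorem, apply (i) and (ii) with $t=\lfloor\alpha\rfloor$. Any network with $R(g)\le R(0)+1$ has bounded norm, so (i) covers every asymptotically optimal sequence. ∎

## D Proof of Proposition 4.1

Let $\xi=\Sigma\beta$. When the observed set is $O$, the Bayes predictor has slope $\Sigma_{OO}^{-1}\xi_O$. For each of the $2^{d-1}$ sets $O\ni1$, let $\delta(O)$ be the coefficient of $X_1$.

**Consistency forces a rational relation.** Suppose that a sequence in $\mathcal N(N,\infty)$ converges in $L^2$ to the Bayes predictor. For each network and each $O$, the activation patterns split $\mathbb R^O$ into at most $2^N$ cells. One cell has Gaussian probability at least $2^{-N}$, and the error is affine on it.

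An affine function of $X_O$ with variance $s^2>0$ has density at most $1/s$. Its square therefore has integral at least $c_Ns^2$ over that cell, for some $c_N>0$. So the slope of the network on the cell converges to the Bayes slope.

The coefficient of $X_1$ on the cell is $\sum_n\tau(O,n)\,a_nw_{n,1}$, with $\tau(O,n)\in\{0,1\}$. Along a subsequence the matrix $\tau$ is constant, so $(\delta(O))_O$ belongs to its column space. If $N<2^{d-1}$, this gives $\sum_Oc_O\delta(O)=0$ for a nonzero rational vector $c$.

**Such relations are exceptional.** Fix $c\ne0$. The sum $\sum_Oc_O\delta(O)$ is a rational function of $(\Sigma,\xi)$. Let $O=\{1,i_1,\dots,i_r\}$ be maximal for inclusion among the sets with $c_O\ne0$, and expand in powers of $A=\Sigma-I$. The monomial $A_{1i_1}\cdots A_{i_{r-1}i_r}\xi_{i_r}$, read as $\xi_1$ if $r=0$, has coefficient $(-1)^r$ in $\delta(O')$ if $O'\supseteq O$, and $0$ otherwise. The rational function is therefore nonzero, and it vanishes only on a null set.

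There are countably many rational $c$, and $(\Sigma,\beta)\mapsto(\Sigma,\xi)$ is a diffeomorphism. This concludes the proof. ∎

## E Proof of Proposition 5.1

Let $\Sigma_0$ have trace $d$, bounded spectrum and Haar-distributed eigenvectors. Let $v$ be a deterministic unit vector and $\varphi$ a function bounded on the spectrum. By concentration on the sphere, $v^\top\varphi(\Sigma_0)v$ is within $d^{-1/2}\log d$ of $\frac1d\operatorname{tr}\varphi(\Sigma_0)$, except with probability $2e^{-c\log^2d}$.

Polarize, and take a union bound over pairs among $e_1,\dots,e_d,\beta$ and over a grid of mesh $1/d$ in $\lambda$. With $|\beta|_\infty=O(d^{-1/2})$, the Borel–Cantelli lemma gives Assumption 2.1 for $\Sigma_0$. It also gives
$$\beta^\top Q(\lambda)\Sigma_0\beta=|\beta|^2\big(1-\lambda G(\lambda)\big)+o(1),\qquad \beta^\top\Sigma_0\beta=|\beta|^2+o(1).$$
This applies to $\Sigma_0=d\,VV^\top/\operatorname{tr}(VV^\top)$, whose norm is almost surely bounded. It transfers to $\Sigma$ because $\|\Sigma-\Sigma_0\|_{\rm op}=O(1/d)$.

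By the Marchenko–Pastur theorem with ratio $2$, $G$ converges locally uniformly to the positive solution of $1/G=\lambda-1+2\lambda G$. For $p=1/2$, recursion (1) reads $1/G(\lambda_k)=\lambda_k+\lambda_{k+1}$. Hence $\lambda_k\to x_k$, where
$$x_{k+1}=\frac{x_k-x_{k+1}}{x_k+x_{k+1}},\qquad\text{and}\qquad \rho_k=\lambda_k\big(1-\lambda_kG(\lambda_k)\big)+o(1)\to r_k .$$
The first relation is the stated quadratic equation. It shows that $x_k$ decreases to $0$, that $x_{k+1}/x_k\to1$, and that
$$\frac1{x_{k+1}}-\frac1{x_k}=1+\frac{x_{k+1}}{x_k}\to2.$$
Thus $x_k\sim1/(2k)$ and $r_k\sim1/(4k)$. ∎
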